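# The Range of Normalized Mutual Information for Soft Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft Normalized Mutual Information (NMI) compares two matrices of cluster membership probabilities by dividing their mutual information by the geometric mean of their self-informations. It is the similarity score in the mixture regression framework of Liang et al (2018), where it is taken to lie in $[0,1]$. In this paper, we determine how large it can be. We show that 1) on $n$ samples with two clusters, its supremum is exactly an explicit number $N_n\sim\sqrt{2n/\log n}$, and $k$ clusters add at most $(k-2)/N_n$, 2) for $k$ clusters of equal mass, its largest order is $\sqrt{k/\log k}$, and 3) for the true posteriors of two tasks in a correctly specified model, it is at most one with two components, unbounded with three, and of sharp order $\sqrt k/\log k$ with $k$ equally likely components.

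## 1 Introduction

Comparing two clusterings of the same samples is a basic operation in data analysis, and NMI is among the most common scores for it; see, e.g., Strehl and Ghosh (2002) and Vinh et al (2010). For hard partitions, NMI lies in $[0,1]$, because mutual information never exceeds either entropy.

A Finite Mixture Regression (FMR) model, however, returns membership probabilities. For two such outputs $P$ and $Q$, the HERMIT framework of Liang et al (2018, Section 4.3) computes the mutual information $I(P,Q)$ of their soft contingency table and sets

$$\mathrm{NMI}(P,Q)=\frac{I(P,Q)}{\sqrt{I(P,P)\,I(Q,Q)}}.\tag{1}$$

The score is used to evaluate estimated labels and serves as a kernel for clustering tasks. It is preferred to the Kullback–Leibler divergence on the ground that its range is $[0,1]$ (their Section 6.4.7). But $I(P,P)$ is no longer an entropy, so this range would amount to a Cauchy–Schwarz inequality for mutual information. Three questions arise.

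- *Arbitrary Clusterings.* What is the actual maximum of (1) on $n$ samples?
- *Balanced Clusterings.* Do large values disappear when no cluster is small, or when one clustering is the ground truth?
- *True Posteriors.* Do they disappear when the FMR model is correct, its parameters are known, and the sample is infinite?

In this paper, we answer all three.

- For two clusters, the supremum is exactly
$$N_n=\Big[\big(n\log n-n+1\big)\Big(\frac{n}{n-1}\log\frac{n}{n-1}-\frac1{n-1}\Big)\Big]^{-1/2}.$$
It is $(1+o(1))\sqrt{2n/\log n}$ for $k=o(n)$ clusters, and it has the same order for every $k$.
- Against a ground truth with $k$ equal classes, the supremum is $(1+o(1))\sqrt{2k/\log k}$. It is asymptotically attained by the clustering that always gives the correct class probability zero and spreads the rest evenly.
- True posteriors obey the bound $1$ when there are two components or no features. Three components and one binary feature already make the score unbounded. For $k$ equally likely components, correct specification lowers the worst case by only a factor of order $\sqrt{\log k}$.

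Section 2 reviews related work, and Section 3 formulates the problem. Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background & Related Work

Other soft versions of NMI normalize by entropies of the soft contingency table, and are therefore at most one; see, e.g., Lei et al (2017). Unlike (1), they do not generally give a clustering similarity one with itself.

The closest work is Kireeva and Mourrat (2023), who were motivated by community detection. For conditionally independent outputs of two channels, they asked whether, in our notation,

$$2I(P,Q)\le I(P,P)+I(Q,Q).\tag{2}$$

They proved (2) for Gaussian channels and disproved it for Bernoulli channels with a uniform binary input. It follows that (1) can exceed one. The expansions in the proof of their Proposition 2.3 give values up to $1/(2\log2-1)\approx2.59$. Our lower bound in Theorem 1 uses their rare-output construction with an unbalanced input.

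Jakobsen (2014) showed that mutual information matrices need not be positive semidefinite. Robertson (2026) characterized the $f$-divergences for which they always are; the $\chi^2$-divergence is one of them. These results decide whether an inequality holds, but they do not give its optimal constant when it fails.

We obtain matching upper and lower bounds, including the exact constant in (2) for a uniform input and binary outputs. We know of no earlier upper bound for (1) on general soft clusterings, and of no earlier study of it for the posteriors of a mixture regression model.

## 3 Soft Normalized Mutual Information

### 3.1 Formulation

A *soft clustering* of a probability space is a vector $P=(P_1,\dots,P_k)$ of nonnegative random variables with sum one. It is *hard* if every $P_a$ takes values in $\{0,1\}$. For $n$ samples, the space is $\{1,\dots,n\}$ with the uniform law. Write $p_a=\mathbb EP_a$ and $q_b=\mathbb EQ_b$ for the cluster masses, and discard clusters of mass zero. With natural logarithms,

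$$I(P,Q)=\sum_{a,b}\mathbb E[P_aQ_b]\log\frac{\mathbb E[P_aQ_b]}{p_aq_b}.$$

This is the mutual information of labels $U$ and $V$ drawn independently from $P$ and $Q$ at the same random sample. We always assume that $P$ and $Q$ are not almost surely constant, which is equivalent to the denominator of (1) being positive.

### 3.2 The Correctly Specified Model

Let the latent label $Z$ have law $\pi=(\pi_1,\dots,\pi_k)$ with all $\pi_a>0$, independently of the feature vector $\mathbf x$. Let two targets $y_1,y_2$ be independent given $(Z,\mathbf x)$. In HERMIT, each target follows a generalized linear model whose coefficients depend on $Z$. The true single-task posteriors are

$$P_a=\mathbb P(Z=a\mid \mathbf x,y_1),\qquad Q_b=\mathbb P(Z=b\mid \mathbf x,y_2).\tag{3}$$

By the law of large numbers, their NMI is the almost sure limit of (1) computed on independent samples at the true parameters. Our upper bounds for (3) allow arbitrary conditional laws of the targets, while our examples lie within HERMIT.

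## 4 Theoretical Analysis

### 4.1 Notations

For $t\ge-1$ and real $s\ge2$, define

$$h(t)=(1+t)\log(1+t)-t,\qquad N_s=\Big[h(s-1)\,h\Big(\frac1{s-1}\Big)\Big]^{-1/2}.$$

Then $N_2=1/(2\log 2-1)$, and $N_s\sim\sqrt{2s/\log s}$ as $s\to\infty$. We write $H$ for entropy and $\log_+z=\log\max(z,1)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 4.2 Results for Arbitrary Clusterings

Let $R(n,k)$ be the supremum of (1) over soft clusterings of $n$ samples with at most $k$ clusters each.

**Theorem 1** *Let $n,k\ge2$ and $r=\min(n,k)-1$.*

*(a) We have*
$$N_n\le R(n,k)\le N_n+\frac{r-1}{N_n}.$$
*In particular, $R(n,2)=N_n$ for every $n$.*

*(b) We also have*
$$R(n,k)\le\Big(1+\frac r{n-1}\Big)N_n+3n^{1/4}\log n.$$

*Both statements remain true if the geometric mean in (1) is replaced by the arithmetic mean or the maximum.*

For fixed $k$, part (a) determines the supremum up to an additive error that tends to zero. With $n=2000$ and $k=20$, as in the task clustering simulation of Liang et al (2018), it lies between $24.60$ and $25.34$. Part (b) shows that $R(n,k)\sim\sqrt{2n/\log n}$ whenever $k=o(n)$, and that $R(n,k)\le(2+o(1))N_n$ uniformly in $k$. The case $n=2$ shows that the examples of Kireeva and Mourrat (2023) are optimal for their input distribution.

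### 4.3 Results for Balanced Clusterings

The lower bound in Theorem 1 uses clusters of vanishing mass. The next result excludes them and holds on any probability space.

**Theorem 2** *(a) If every cluster of $P$ and $Q$ has mass at least $1/s$, then*
$$\mathrm{NMI}(P,Q)\le2N_s+3s^{1/4}\log s.$$

*(b) If $P$ is hard and $Q$ has at most $k$ clusters, then*
$$\mathrm{NMI}(P,Q)\le\sqrt{2(k-1)/H(p)}.$$

*(c) If $P$ is hard with $k$ classes of equal mass and $Q_a=(1-P_a)/(k-1)$, then $\mathrm{NMI}(P,Q)\sim\sqrt{2k/\log k}$ as $k\to\infty$.*

Thus (a) is sharp in order and (b) is asymptotically sharp. For $k=20$, the ground truth scores $1$ against itself, the clustering in (c) scores about $3.50$, and the bound in (b) is about $3.56$.

### 4.4 Results for True Posteriors

**Theorem 3** *Consider the posteriors in (3).*

*(a) The NMI between $P$ and the hard clustering given by $Z$ is at most one.*

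*(b) If $k=2$, or if the law of one target given $(Z,\mathbf x)$ does not depend on $\mathbf x$, then $\mathrm{NMI}(P,Q)\le1$.*

*(c) Over HERMIT models with $k=3$, two Bernoulli tasks, an intercept and one binary feature, $\mathrm{NMI}(P,Q)$ is unbounded.*

Part (c) uses a rare component. With equal mixture weights, the worst case is as follows.

**Theorem 4** *Consider the posteriors in (3) with $\pi_a=1/k$ for all $a$.*

*(a) For every $k\ge2$, we have $\mathrm{NMI}(P,Q)\lesssim\sqrt k/\log k$.*

*(b) For $k=4^m\to\infty$, there are HERMIT models with two Gaussian tasks such that*
$$I(P,P)\sim I(Q,Q)\sim\frac{\log k}{2\sqrt k},\qquad I(P,Q)\to\frac14\log\frac{27}{16}.$$
*Hence the order in (a) cannot be improved.*

**Remark.** For a true posterior, $I(P,P)$ equals the information $I(U;Z)$ between the sampled label and the true label; see (11). In part (b), therefore, each task's sampled label becomes independent of the truth, while the two sampled labels remain dependent on each other. The dependence passes through the shared features.

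## 5 Discussions & Conclusions

We have determined the worst-case size of the soft NMI for arbitrary clusterings, balanced clusterings and true posteriors. Whenever one score exceeds one, the similarity matrix has a negative $2\times2$ principal minor and is not a valid kernel. These are worst-case results, and we do not claim that this happened in the experiments of Liang et al (2018).

A familiar remedy is to replace $h(t)$ by $t^2$ in (4) below, that is, to use $\chi^2$-information. The score then becomes the cosine between two positive semidefinite operators, so it lies in $[0,1]$ and is a kernel.

Some constants remain undetermined. We do not know whether $R(n,k)=N_n$ for all $k$. When $k$ is comparable to $n$, our bounds differ by a factor of at most $2+o(1)$. The optimal constants in Theorems 2(a) and 4(a) are also open.

## Appendix A Lemmas

Work in $L^2$ of the probability space, and put

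$$F_a=\frac{P_a}{p_a}-1,\quad G_b=\frac{Q_b}{q_b}-1,\quad u_a=\|F_a\|^2,\quad v_b=\|G_b\|^2,\quad t_{ab}=\langle F_a,G_b\rangle.$$

Then $t_{ab}\ge-1$, $t_{ab}^2\le u_av_b$ and $\sum_ap_aF_a=\sum_bq_bG_b=0$. Consequently,

$$I(P,Q)=\sum_{a,b}p_aq_b\,h(t_{ab}),\tag{4}$$

and all terms are nonnegative. Write $I_P=I(P,P)$, $I_Q=I(Q,Q)$ and $D=\sqrt{I_PI_Q}$. Define

$$w(t)=\frac{t^2}{2h(t)},\quad w(0)=1,\qquad W(u,v)=2\sqrt{w(u)w(v)}.$$

**Condition 1** *The numbers $L\ge r\ge1$ are such that all $u_a,v_b\le L$, and each of the families $(F_a)$ and $(G_b)$ spans a space of dimension at most $r$.*

**Lemma 1** *(i) The function $w$ is increasing on $[-1,\infty)$, and $h(t)\le t^2$.*

*(ii) For $t\ge0$, we have $w'(t)\le1/3$ and $t\le\sqrt{2h(t)}+\frac23h(t)$.*

*(iii) For $u,v\in[0,L]$, we have $w(\sqrt{uv})^2\le w(u)w(v)\le w(L)\,w(uv/L)$.*

The next lemma is a weighted form of the trace argument of Welch (1974).

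**Lemma 2** *Under Condition 1, $\sum_ap_a\sqrt{h(u_a)}\le\sqrt{rI_P}$, and likewise for $Q$. Moreover,*
$$\sum_{a,b}p_aq_b\frac{t_{ab}^2}{W(u_a,v_b)}\le D,\qquad\sum_{a,b}p_aq_b\frac{u_av_b}{W(u_a,v_b)}\le rD.$$

The main step is a pointwise comparison of $h$ with the two summands in Lemma 2.

**Lemma 3** *Let $L\ge1$, $u,v\in[0,L]$, $t\ge-1$ and $t^2\le uv$. Put $N=N_{L+1}$, $W=W(u,v)$ and $z=uv/L$. Then*

$$Wh(t)\le Nt^2+(uv-t^2)/N,\tag{5}$$

$$Wh(t)\le N(t^2+z)+Wt\log_+z.\tag{6}$$

**Lemma 4** *Under Condition 1, for any sets $S,T$ of cluster labels,*
$$\sum_{a\in S,\,b\in T}p_aq_b\,t_{ab}\log_+(u_av_b/L)\le3L^{1/4}(\log L)\,D.$$

## Appendix B Proofs of the Lemmas

We repeatedly use the elementary inequality

$$\log(1+t)\le t/\sqrt{1+t},\qquad t\ge0.\tag{7}$$

*Proof of Lemma 1.* Taylor's formula gives
$$\frac1{w(t)}=\int_0^1\frac{2(1-s)}{1+st}\,ds.$$
Hence $w$ is increasing and $w(-1)=1/2$, which proves (i).

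As a weighted harmonic mean of positive affine functions, $w$ is concave. Since $w'(0)=1/3$, we have $w'(t)\le1/3$ and $w(t)\le1+t/3$ for $t\ge0$. Thus $t^2\le2h(t)(1+t/3)$, and solving this quadratic inequality gives (ii).

For $t>0$,
$$\frac{h(t)}{th'(t)}=1+\frac1t-\frac1{\log(1+t)}.$$
The derivative of the right side is $[(1+t)\log^2(1+t)]^{-1}-t^{-2}$, which is nonnegative by (7). So $\log h(e^x)$ is concave in $x$, and $\log w(e^x)$ is convex. The pairs $(\sqrt{uv},\sqrt{uv})$, $(u,v)$ and $(L,uv/L)$ have the same product and are increasingly spread out. This gives (iii) when $uv>0$, and continuity covers $uv=0$. ∎

*Proof of Lemma 2.* Define the positive semidefinite operator
$$M_P=\sum_ap_a\frac{F_a\otimes F_a}{\sqrt{2w(u_a)}},$$
and define $M_Q$ likewise. By Lemma 1,
$$w(\langle F_a,F_{a'}\rangle)\le w(\sqrt{u_au_{a'}})\le\sqrt{w(u_a)w(u_{a'})}.$$
Substituting this in (4) gives $I_P\ge\|M_P\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $M_P$ has rank at most $r$,
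$$\sum_ap_a\sqrt{h(u_a)}=\operatorname{tr}M_P\le\sqrt r\,\|M_P\|_F\le\sqrt{rI_P}.$$
The two double sums equal $\langle M_P,M_Q\rangle_F$ and $\operatorname{tr}M_P\operatorname{tr}M_Q$, so their bounds follow. ∎

*Proof of Lemma 3.* Note that $N=2\sqrt{w(L)w(1/L)}\ge2$. By Lemma 1(iii),
$$W\le N\rho,\qquad\text{where }\rho=\sqrt{w(z)/w(1/L)}.$$
We first prove (5) together with

$$Wh(t)\le N(t^2+z/6)+W(1+t)\log_+z.\tag{8}$$

Both are immediate if $\rho h(t)\le t^2$, so assume $\rho h(t)>t^2$. Then $t\ne0$ and $\rho>1$, whence $uv>1$.

**Case 1: $t<0$.** Using $h(t)\le t^2\le1$ and Lemma 1(ii),
$$\rho h(t)-t^2\le\rho-1\le\frac{\rho^2-1}2\le\frac{uv-1}{6L\,w(1/L)}.$$
The last expression is at most $z/6$, which gives (8). Since $w(L)\le4L/3$, we have $N^2\le6L\,w(1/L)$. So the expression is also at most $(uv-t^2)/N^2$, which gives (5).

**Case 2: $t>0$.** Now $2w(t)<\rho\le\sqrt{w(z)}$. Hence $t<z$ and $w(z)>4$, so $z>9$. By convexity, $h(t)\le t\,h(z)/z$. Also,
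$$\frac{h(z)}z-\log z=\log\Big(1+\frac1z\Big)+\frac{\log(1+z)}z-1\le\frac19+\frac1{\sqrt{10}}-1<0.$$
Thus $h(t)\le t\log z$, which gives (8).

For (5), put $\gamma=N^{-2}\le1/4$. The arithmetic–geometric mean inequality yields
$$\rho h(t)\le(1-\gamma)t^2+\frac{\rho^2h(z)^2}{4(1-\gamma)z^2}=(1-\gamma)t^2+\frac{h(z)}{8(1-\gamma)w(1/L)}.$$
Since $z\le L$, convexity gives $h(z)\le zh(L)/L=uv/(2w(L))$. The last term is therefore at most $\gamma uv/(4(1-\gamma))\le\gamma uv$. Multiplying by $N$ proves (5).

Finally, for $z\ge1$, inequality (7) gives
$$\rho^2\log^2z\le\Big(1+\frac z3\Big)\frac{(z-1)^2}z=\frac{z^3+z^2-5z+3}{3z}\le\frac23z^2.$$
So $W\log_+z\le\frac56Nz$, and (8) implies (6). ∎

*Proof of Lemma 4.* For $\lambda\in[1,L]$, let
$$\bar F_\lambda=\sum_{a\in S:\,u_a>\lambda}p_aF_a,\qquad m_\lambda=\sum_{a\in S:\,u_a>\lambda}p_a,$$
and define $\bar G_\lambda$ from $T$ in the same way. For $u,v\le L$,
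$$\log_+(uv/L)=\int_1^L1\{u>\lambda\}\,1\{v>L/\lambda\}\,\frac{d\lambda}\lambda.$$
The sum in the lemma thus equals $\int_1^L\langle\bar F_\lambda,\bar G_{L/\lambda}\rangle\,d\lambda/\lambda$.

If $m_\lambda=0$, then $\bar F_\lambda=0$. Otherwise, Jensen's inequality in (4) gives $m_\lambda^2\,h(\|\bar F_\lambda\|^2/m_\lambda^2)\le I_P$. By Lemma 2 and $h(\lambda)\ge h(1)\lambda$, we also have $m_\lambda\le\sqrt{LI_P/(h(1)\lambda)}$. Lemma 1(ii) now gives
$$\|\bar F_\lambda\|^2\le m_\lambda\sqrt{2I_P}+\tfrac23I_P\le3I_P\sqrt{L/\lambda},$$
because $\sqrt{2/h(1)}+2/3<3$. Similarly, $\|\bar G_{L/\lambda}\|^2\le3I_Q\sqrt\lambda$. The inner product is therefore at most $3L^{1/4}D$ for every $\lambda$. ∎

## Appendix C Proof of Theorem 1

Assume Condition 1. Divide (5) and (6) by $W$, sum with weights $p_aq_b$, and apply Lemmas 2 and 4. This gives

$$\mathrm{NMI}(P,Q)\le N_{L+1}+\frac{r-1}{N_{L+1}},\tag{9}$$

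$$\mathrm{NMI}(P,Q)\le\Big(1+\frac rL\Big)N_{L+1}+3L^{1/4}\log L.\tag{10}$$

On $n$ samples, $P_a\le np_a$, so $1+u_a=\mathbb EP_a^2/p_a^2\le n$. The $F_a$ have mean zero and satisfy one linear relation, so their span has dimension at most $\min(n,k)-1$. The same holds for $Q$. Taking $L=n-1$ proves both upper bounds.

For the lower bound, let $E$ consist of one sample. For small $p,q>0$, take two clusters with
$$P_1=np\,1_E,\qquad Q_1=\frac{nq}{n-1}\,1_{E^c}.$$
Then $u_1=n-1$, $v_1=1/(n-1)$ and $t_{11}=-1$. Moreover, $F_2=-pF_1/(1-p)$ and $G_2=-qG_1/(1-q)$. For fixed $n$, (4) and $h(t)\le t^2$ give
$$I(P,Q)=pq\big(1+O(p+q)\big),$$
$$I_P=p^2\big(h(n-1)+O(p)\big),\qquad I_Q=q^2\Big(h\big(\tfrac1{n-1}\big)+O(q)\Big).$$
Hence $\mathrm{NMI}(P,Q)\to N_n$ as $p,q\to0$.

The arithmetic mean and the maximum dominate the geometric mean, so the upper bounds hold for them too. Choosing $p^2h(n-1)=q^2h(1/(n-1))$ makes $I_P/I_Q\to1$, so the lower bound holds as well. ∎

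## Appendix D Proof of Theorem 2

(a) Since $P_a^2\le P_a$, we have $u_a\le1/p_a-1\le s-1$, and likewise for $v_b$. Each clustering has at most $s$ clusters. Apply (10) with $L=r=s-1$.

(b) Data processing and Jensen's inequality give
$$I(P,Q)\le\sum_bq_b\,\mathbb E[(1+G_b)\log(1+G_b)]\le\sum_bq_b\log(1+v_b).$$
By (7) and $w(v)\le1+v$, we have $\log(1+v)\le\sqrt{2h(v)}$. Lemma 2, with $r=k-1$ and any sufficiently large $L$, yields $I(P,Q)\le\sqrt{2(k-1)I_Q}$. Finally, $I_P=H(p)$ for hard $P$.

(c) Direct computation gives $I_P=\log k$, $I(P,Q)=\log\frac k{k-1}\sim1/k$, and
$$I_Q=\frac1k\,h\Big(\frac1{k-1}\Big)+\frac{k-1}k\,h\Big(-\frac1{(k-1)^2}\Big)\sim\frac1{2k^3}.\qquad∎$$

## Appendix E Proof of Theorem 3

We begin with two identities. By (3), $p=q=\pi$ and $\mathbb E[P_a1\{Z=c\}]=\mathbb E[P_aP_c]$, which is the usual Nishimori identity. Hence

$$I_P=I(U;Z),\qquad I_Q=I(V;Z).\tag{11}$$

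Next, define the random vectors
$$\zeta=\Big(\frac{1\{Z=a\}-\pi_a}{\sqrt{\pi_a}}\Big)_a,\qquad\xi=\mathbb E[\zeta\mid\mathbf x,y_1],\qquad\eta=\mathbb E[\zeta\mid\mathbf x,y_2].$$
Thus $\xi_a=\sqrt{\pi_a}F_a$ and $\eta_b=\sqrt{\pi_b}G_b$. Put $A_{\mathbf x}=\mathbb E[\xi\xi^{\rm T}\mid\mathbf x]$ and $C_{\mathbf x}=\mathbb E[\eta\eta^{\rm T}\mid\mathbf x]$. Let $\Pi=\mathbb E[\zeta\zeta^{\rm T}\mid\mathbf x]$, which is the orthogonal projection onto the complement of $(\sqrt{\pi_a})_a$. We claim that

$$0\preceq A_{\mathbf x},C_{\mathbf x}\preceq\Pi,\qquad\mathbb E[\xi\eta^{\rm T}\mid\mathbf x]=A_{\mathbf x}C_{\mathbf x}.\tag{12}$$

The inequalities hold because conditional expectation reduces covariance. For the identity, note that $A_{\mathbf x}=\mathbb E[\xi\zeta^{\rm T}\mid\mathbf x]$ and $\mathbb E[\xi\mid\mathbf x]=0$. So the $c$th column of $A_{\mathbf x}$ is $\sqrt{\pi_c}\,\mathbb E[\xi\mid\mathbf x,Z=c]$, and similarly for $C_{\mathbf x}$. Conditioning on $Z$ and using the conditional independence of the targets proves (12).

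(a) By (11), the score equals $\sqrt{I(U;Z)/H(\pi)}\le1$.

(b) If one target does not depend on $\mathbf x$, then $U$ and $V$ are independent given $Z$. Data processing and (11) give $I(P,Q)\le\min(I_P,I_Q)$.

If $k=2$, then $\Pi$ has rank one. Hence $A_{\mathbf x}=\alpha_{\mathbf x}\Pi$ and $C_{\mathbf x}=\beta_{\mathbf x}\Pi$ with $\alpha_{\mathbf x},\beta_{\mathbf x}\in[0,1]$. The function
$$\Phi(\theta)=\sum_{a,b}\pi_a\pi_b\,h\big(\theta\,\Pi_{ab}/\sqrt{\pi_a\pi_b}\big)$$
is increasing on $[0,1]$. By (4) and (12),
$$I(P,Q)=\Phi(\mathbb E[\alpha_{\mathbf x}\beta_{\mathbf x}])\le\min\{\Phi(\mathbb E\alpha_{\mathbf x}),\Phi(\mathbb E\beta_{\mathbf x})\}=\min(I_P,I_Q).$$

(c) Let $\epsilon\to0$ and $\delta=\epsilon^{2/3}$. Give the labels $0,1,2$ the weights $\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2$, and let the feature $x$ be uniform on $\{1,2\}$. When $x=1$, set $y_1=1\{Z=0\}$. When $x=2$, let $y_1$ be an independent fair coin. Let $y_2$ have success probability $c_Z(x)$, where
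$$c_0(x)=1,\qquad c_b(x)=2\delta\cdot1\{b=x\}\quad(b=1,2).$$

By (11), $I_P\le I(Z;x,y_1)\lesssim\epsilon\log(1/\epsilon)$.

For either value of $x$, the overall success probability of $y_2$ is $\sigma=\epsilon+(1-\epsilon)\delta\sim\delta$. Bayes' rule gives
$$G_b=\frac{(c_b(x)-\sigma)(y_2-\sigma)}{\sigma(1-\sigma)},\qquad\langle G_b,G_{b'}\rangle=\frac{\mathbb E[(c_b(x)-\sigma)(c_{b'}(x)-\sigma)]}{\sigma(1-\sigma)}.$$
For $b,b'\in\{1,2\}$, it follows that
$$\langle G_0,G_0\rangle=O(1/\delta),\qquad\langle G_0,G_b\rangle=\frac{\delta-\sigma}\sigma=O(\epsilon/\delta),\qquad\langle G_b,G_{b'}\rangle=O(\delta).$$
Therefore, by (4),
$$I_Q\lesssim\frac{\epsilon^2}\delta\log\frac1\delta+\frac{\epsilon^3}{\delta^2}+\delta^2\lesssim\epsilon^{4/3}\log\frac1\epsilon.$$

On the other hand, $F_0=0$ when $x=2$, and
$$\mathbb E[F_0G_2\mid x=1]=\mathbb E[G_2\mid x=1,Z=0]=-1.$$
So $t_{02}=-1/2$, and this single term of (4) gives $I(P,Q)\gtrsim\epsilon$. Hence
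$$\mathrm{NMI}(P,Q)\gtrsim\frac{\epsilon^{-1/6}}{\log(1/\epsilon)}\to\infty.$$

Every value of $(x,y_j)$ has positive probability. So, for fixed $\epsilon$, the score is continuous in the success probabilities, and we may move them slightly into $(0,1)$. A logistic model with an intercept and a slope for each component and task then realizes them. ∎

## Appendix F Proof of Theorem 4

**Part (a).** Condition 1 holds with $L=r=k$. For $u\ge1$, we have $h(u)\asymp u\log(1+u)$ and $w(u)\asymp u/\log(1+u)$. We split the pairs $(a,b)$ in (4) into three cases, dropping subscripts and writing $z=uv/k$.

**Case 1: $\min(u,v)\ge k^{1/8}$.** Here $W\lesssim\sqrt{zk}/\log k$. If $z\le1$, then $h(t)\le t^2\le t^2/\sqrt z$. If $z>1$, the inequality $\log y\le y-1$ at $y=(1+t)/z$ gives
$$h(t)-t\log z\le\log z+\frac{(1+t)^2}z-1-2t\le\log z+3+\frac{2t^2}z\le\frac{4(t^2+z)}{\sqrt z}.$$
In both situations,
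$$h(t)-t\log_+z\lesssim\frac{\sqrt k}{\log k}\cdot\frac{t^2+uv/k}{W}.$$
These pairs form a product set, so Lemmas 2 and 4 bound their contribution by $O(D\sqrt k/\log k)$.

**Case 2: $\min(u,v)<k^{1/8}$ and $\max(u,v)\le k^{7/8}$.** Here $W\le W(k^{1/8},k^{7/8})\lesssim\sqrt k/\log k$. Since $h(t)\le t^2$, Lemma 2 gives the same bound.

**Case 3: the remaining pairs.** This is the only case that uses the model. By symmetry, it suffices to bound
$$J=\frac1{k^2}\sum_{a\in S,\,b\in T}h(t_{ab}),\qquad S=\{a:u_a>k^{7/8}\},\quad T=\{b:v_b<k^{1/8}\}.$$

For each $a$, the quantity $k^{-1}\sum_bh(t_{ab})$ is the Kullback–Leibler divergence of the law of $V$ given $U=a$ from the uniform law. It is at most $\log k$, so $J\le|S|(\log k)/k$. The diagonal terms of $I_P$ give $I_P\ge|S|\,h(k^{7/8})/k^2$. Hence

$$J\lesssim k^{1/8}I_P.\tag{13}$$

For a second bound, let $B=\mathbb E[A_{\mathbf x}C_{\mathbf x}]$ and $C=\mathbb EC_{\mathbf x}$. By (12), $B_{ab}=t_{ab}/k$, and by definition $C_{bb'}=\langle G_b,G_{b'}\rangle/k$. Let $B_T$ be $B$ with the columns outside $T$ set to zero, and let $C_T$ be the $T\times T$ submatrix of $C$. The Cauchy–Schwarz inequality and $\|A_{\mathbf x}\|_{\rm op}\le1$ give
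$$\|B_T\|_F^2=\mathbb E\big\langle B_TC_{\mathbf x}^{1/2},A_{\mathbf x}C_{\mathbf x}^{1/2}\big\rangle_F\le\sqrt{\operatorname{tr}(B_TCB_T^{\rm T})\operatorname{tr}C}\le\|B_T\|_F\sqrt{\|C_T\|_F\operatorname{tr}C}.$$
Since $h(t)\le t^2$, it follows that $J\le\|B_T\|_F^2\le\|C_T\|_F\operatorname{tr}C$.

By Lemma 1, $\|C_T\|_F^2\le2w(k^{1/8})I_Q\lesssim k^{1/8}I_Q$. Jensen's inequality gives $h(\operatorname{tr}C)\le k^{-1}\sum_bh(v_b)\le kI_Q$, so $\operatorname{tr}C\lesssim\sqrt{kI_Q}+kI_Q$ by Lemma 1(ii). Therefore

$$J\lesssim k^{9/16}I_Q+k^{17/16}I_Q^{3/2}.\tag{14}$$

If $kI_Q\le1$, the first term dominates, and the geometric mean of (13) and (14) gives $J\lesssim k^{11/32}D$. Otherwise the second term dominates, and $I_P\le\log k$ gives
$$J\lesssim\big(k^{1/8}I_P\big)^{2/3}\big(k^{17/16}I_Q^{3/2}\big)^{1/3}\le k^{7/16}(\log k)^{1/6}D.$$
Both bounds are $O(D\sqrt k/\log k)$, which proves (a).

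**Part (b).** Identify the labels with $\mathbb F_2^{2m}$ and put $\delta=2^{-m}=k^{-1/2}$. Consider the quadratic form
$$\kappa(a)=\sum_{i=1}^ma_{2i-1}a_{2i}+a_{2m-1}^2+a_{2m}^2,$$
whose polar form is nondegenerate. Witt's theorem states that, for such a form, every isometry between subspaces extends to an isometry of the whole space (Taylor 1992, Chapter 7). So, for $m\ge2$, the isometry group has three orbits: $\{0\}$, the nonzero vectors with $\kappa=0$, and the vectors with $\kappa=1$. The average of $(-1)^\kappa$ factorizes over coordinate pairs and equals $-\delta$. The uniform law therefore gives the orbits the masses

$$\Big(\delta^2,\ (1+\delta)\big(\tfrac12-\delta\big),\ \tfrac12(1+\delta)\Big).\tag{15}$$

With $e_i$ the standard basis vectors, let
$$\Lambda_0=\operatorname{span}(e_1,e_3,\dots,e_{2m-3}),\quad\Lambda_1=\Lambda_0+\operatorname{span}(e_{2m-1}),\quad\Lambda_2=\Lambda_0+\operatorname{span}(e_{2m}).$$
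On $\Lambda_1+\Lambda_2$, the form $\kappa$ vanishes exactly on $\Lambda_0$.

Let $\mathbf x$ be the one-hot encoding of a uniformly random isometry $g$, independent of the uniform label $Z$. For $j=1,2$, number the cosets of $g\Lambda_j$ by distinct integers, and let $\ell_{g,j}(a)$ be the number of the coset containing $a$. Set
$$y_j=\tau\,\ell_{g,j}(Z)+\varepsilon_j,$$
with independent standard normal errors. For each value of $Z$, the mean is linear in $\mathbf x$, so this is a HERMIT model.

As $\tau\to\infty$, the posterior of task $j$ converges almost surely to the uniform law on $Z+g\Lambda_j$. By bounded convergence, all three informations converge. It thus suffices to compute their limits and then choose $\tau$ large enough for each $k$.

In the limit, $U$ is uniform and independent of $U-V$. Hence $I(P,Q)$ is the Kullback–Leibler divergence of the law of $U-V$ from the uniform law. Given $g$, this difference is uniform on $g(\Lambda_1+\Lambda_2)$. Its law is therefore uniform within each orbit, with orbit masses $(\frac\delta2,\frac14-\frac\delta2,\frac34)$. For two labels drawn from the same task $j$, the same argument applies to $g\Lambda_j$ and gives the masses $(\delta,\frac12-\delta,\frac12)$. Comparing with (15), we obtain
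$$I_P=I_Q=\delta\log\frac1\delta-(1-\delta)\log(1+\delta)\sim\frac{\log k}{2\sqrt k},$$
$$I(P,Q)=\frac14\log\frac{27}{16}+\frac\delta2\log\frac1\delta-\Big(1-\frac\delta2\Big)\log(1+\delta)\to\frac14\log\frac{27}{16}.\qquad∎$$
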